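# Online kernel regression in time linear in the effective dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much computation adversarial online regression requires when the kernel is available only through evaluations. Under the capacity condition with exponent $\gamma\in(0,1)$, the optimal regret over $T$ rounds is of order $D=T^{\gamma/(1+\gamma)}$, which is also the effective dimension of the problem. The fastest published forecasters with this regret use $D^{4/(1-\gamma)}$ operations per round, or $D^4$ if all inputs are revealed in advance. For every $d\le D$, we give a forecaster with expected regret $O(Td^{-1/\gamma})$, total time $\widetilde O(Td+d^6)$ and $\widetilde O(Td+d^4)$ kernel evaluations. We also show that this regret requires $\Omega(Td)$ evaluations. Hence the amortized cost of optimal regret is (1) $\widetilde\Theta(D)$ *time* per round when $\gamma\le1/4$, and (2) $\widetilde\Theta(D)$ *kernel evaluations* per round when $\gamma\le 1/2$. The forecaster corrects a coarse Nyström approximation with increasingly fine ones, which it consults on increasingly rare random rounds.

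## 1 Introduction

Let $k$ be a psd kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. In round $t=1,\dots,T$, a forecaster receives $x_t$, predicts $\hat y_t$, and observes $y_t\in[-1,1]$. The sequence is arbitrary but fixed before the game, and the regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\|f\|\le1}\sum_{t=1}^T(f(x_t)-y_t)^2 .$$

The forecaster accesses $k$ only by evaluating it on inputs it has received. A kernel evaluation, an exact arithmetic operation and a uniform or Gaussian draw each take unit time. The difficulty of the game is governed by the kernel matrix $K=[k(x_s,x_t)]_{s,t}$.

**Definition 1.** The effective dimension at scale $\theta>0$ is $d_{\rm eff}(\theta)=\operatorname{tr}\big(K(K+\theta I)^{-1}\big)$. The *capacity condition* with exponent $\gamma\in(0,1)$ and constant $c_0\ge1$ states that $d_{\rm eff}(\theta)\le c_0(T/\theta)^\gamma$ for all $\theta>0$.

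This holds, for example, if the $i$th eigenvalue of $K$ is $O(Ti^{-1/\gamma})$. We assume it throughout, with $T,\gamma,c_0$ known. Constants may depend on $\gamma$ and $c_0$, and $\widetilde O$ hides powers of $\log T$. The optimal regret is of order

$$D=T^{\gamma/(1+\gamma)},$$

the value at which the scale $\theta$ and the dimension $(T/\theta)^\gamma$ balance.

Attaining this regret cheaply is the problem studied in [CLV17, JGR19, LL23]. For i.i.d. data processed in batch, optimal rates cost about one operation per sample and effective dimension [RCCR18]. The adversarial bounds are much larger. Even with $D$ good features given for free, the usual least squares update would take $D^2$ operations per round. We show that a cost linear in the dimension is attainable, and that it is optimal.

**Theorem 1.** *For every $1\le d\le D$ there is a randomized forecaster with $\mathbb E[\mathrm{Reg}_T]=O(Td^{-1/\gamma})$ that uses, over all $T$ rounds,*

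*a) $\widetilde O(Td+d^6)$ time,*

*b) $\widetilde O(Td+d^4)$ kernel evaluations.*

*Conversely, every forecaster that uses $O(Td)$ evaluations in expectation has worst-case expected regret $\Omega(Td^{-1/\gamma})$.*

We call it the multilevel Nyström forecaster, or MLN. With $d=D$, its regret is optimal up to a constant. We have $D^6\le TD$ when $\gamma\le1/4$, and $D^4\le TD$ when $\gamma\le1/2$. In these ranges, Theorem 1 determines, up to logarithms, the whole trade-off between regret and time, and between regret and evaluations, respectively. For larger $\gamma$ it determines the same trade-offs up to $T^{1/5}$ operations and $T^{1/3}$ evaluations per round. As Table 1 shows, MLN is faster than the earlier methods for every $\gamma<1$.

| | inputs online | guarantee | range of $\gamma$ | average time per round |
|---|---|---|---|---|
| [Vov01, AW01, GKV04] | yes | deterministic | all | $T^2$ |
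| [LL23] | yes | deterministic | $\le1/10$ | $D^{10+2\gamma}$ |
| [JGR19] | yes | high probability | $<\sqrt2-1$ | $D^{4/(1-\gamma)}$ |
| [JGR19] | no | high probability | all | $D^4$ |
| **MLN (this paper)** | yes | expectation | $\le1/4$ | $D$ |
| **MLN (this paper)** | yes | expectation | $>1/4$ | $D^{5-1/\gamma}$ |
| **lower bound (this paper)** | yes | expectation | all | $D$ |

*Table 1: The cost of regret $\widetilde O(D)$, up to logarithmic factors.*

The method is built from Nyström approximations that grow with the stream.

**Definition 2.** Write $\phi_t=k(x_t,\cdot)$. Given a set $S$ of rounds, called *landmarks*, let $P_t$ be the orthogonal projection onto $\operatorname{span}\{\phi_s:s\in S,\ s\le t\}$. The *online Nyström approximation* of $\phi_t$ is $P_t\phi_t$, and its *residual* is $r_t=\phi_t-P_t\phi_t$.

Adversarial labels can align with the residuals. The direct bound on the resulting bias becomes small enough only with about $d^2$ landmarks, which is too many to consult in every round. We keep approximations $P^0,\dots,P^J$ with about $d,2d,\dots,d^2$ landmarks, and expand

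$$\phi_t=\underbrace{P^0_t\phi_t}_{\text{used in every round}}+\sum_{j=1}^J\underbrace{(P^j_t-P^{j-1}_t)\phi_t}_{\text{used with probability }p_j}+\underbrace{(I-P_t^J)\phi_t}_{\text{dropped}} .$$

A middle term is multiplied by $1/p_j$ when it is used, so the subsampling adds no bias. The terms shrink with $j$, which controls the variance.

Two quadratic costs remain. The first is deciding whether an input should become a landmark, and we dismiss most inputs after a cheap test. The second is the regression update. We postpone it, and recover the loss caused by the delay with $O(\log T)$ random features.

**Related work.** The forecaster of Vovk [Vov01] and Azoury and Warmuth [AW01] was kernelized in [GKV04]. Calandriello, Lazaric and Valko [CLV17] combined second-order updates with online Nyström embeddings, at the price of a larger regret.

The closest work is by Jézéquel, Gaillard and Rudi [JGR19]. With $q$ operations per round, and until the optimal rate is reached, their regret is $\widetilde O(Tq^{-(1-\gamma)/(4\gamma)})$. It improves to $\widetilde O(Tq^{-1/(4\gamma)})$ when the inputs are known in advance, and they ask whether this gap is real. Our rate $\widetilde O(Tq^{-1/\gamma})$ is below both. Li and Liao [LL23] ask whether nearly optimal regret is possible at cost $o(T)$ per round, and achieve it for $\gamma\le1/10$. Methods with explicit bases for Gaussian kernels [JGR19] or Hölder classes [GG15] use more than kernel evaluations, so our lower bound does not concern them.

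Several ingredients have precedents.

- Sampling by squared residuals appears in [DRVW06], and online in [BLVZ19]. Coarse-to-fine landmark selection appears in [RCCR18].
- Our analysis of the landmarks uses the fact that rescaled subsampling preserves $\det(I+K)$ in expectation. Its Poisson form normalizes the intermediate samples in the exact determinantal samplers of [Der19, DCV19].
- The randomized telescoping sum comes from multilevel Monte Carlo [Gil08, RG15].
- The linear learner combines the online Newton step [HAK07], rare updates [APS11], online row sampling [CMP16] and sketched leverage scores [SS11].
- Block kernels were used for batch query lower bounds in [CMS15, FWY19].

## 2 Optimal regret using multilevel Nyström approximation

**Notation.** We write $\|v\|_A^2=v^\top Av$. The principal submatrix of $K$ on a set $B$ is $K_B$, and $\operatorname{clip}$ is the projection onto $[-1,1]$. Integrating the capacity condition gives

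$$\log\det(I+K/\theta)=\int_\theta^\infty d_{\rm eff}(s)\,\frac{ds}{s}=O\big((T/\theta)^\gamma\big).\tag{1}$$

For $d<2$, predicting zero suffices. We may therefore assume that $d=2^J$ with $J\ge1$. Put $\lambda=Td^{-1/\gamma}$, so that $\lambda\ge d$. Let $L$ be the least power of two with $L^{1/\gamma-1}\ge4^{1+1/\gamma}J^2$. Then $L=\widetilde O(1)$. For $j=0,\dots,J$, define

$$m_j=Ld\,2^j,\qquad \theta_j=Tm_j^{-1/\gamma},\qquad p_j=2^{-j/\gamma}\max\{1,\ d2^j/\lambda\}.$$

Substitution shows that $p_0=1$ and

$$1\le \frac{p_{j-1}}{p_j}\le2^{1/\gamma},\qquad \frac{\theta_j}{p_j}\le\frac{\lambda}{4^{1+1/\gamma}J^2},\qquad \frac{m_j\theta_j}{p_j}\le\frac{\lambda^2}{4^{1+1/\gamma}J^2},\qquad T\theta_J\le\lambda^2.\tag{2}$$

MLN uses two subroutines, Select and Learn, which are described below. All copies have independent randomness.

> **Algorithm 1: MLN.** Each level $j=0,\dots,J$ has a copy of Select$(p_j,m_j)$, whose projections are $P_t^j$, and a copy of Learn$(\lambda)$. In round $t$:
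>
> 1. Draw $\omega_t$ uniformly from $[0,1]$. Level $j$ is *active* if $\omega_t\le p_j$. Pass $x_t$ to Select at every active level.
> 2. Give learner $0$ the feature $a^0_t=P^0_t\phi_t$. Let $b_t^0$ be its prediction, and set $c_t=\operatorname{clip}(b^0_t)$.
> 3. Give each active learner $j\ge1$ the feature $a^j_t=\frac{J}{p_j}(P^j_t-P^{j-1}_t)\phi_t$, and let $b^j_t$ be its prediction. At inactive levels, set $a_t^j=0$ and $b^j_t=0$.
> 4. Predict $\hat y_t=\operatorname{clip}\big(c_t+\frac1J\sum_{j=1}^Jb^j_t\big)$.
> 5. Give learner $0$ the label $y_t$. Give the other active learners the label $e_t=y_t-c_t$.

**Selecting landmarks.** Select$(p,m)$, with $m=2^\ell$, has stages $i=0,\dots,\ell$. Stage $i$ has a threshold $\vartheta_i=T2^{-i/\gamma}$ and a landmark set $S^i$. We put $S^{-1}=\emptyset$.

In an active round $t$, let $\delta_t^i$ be the distance from $\phi_t$ to $\operatorname{span}\{\phi_s:s\in S^i,\ s<t\}$. With independent uniform variables $U_t^i\in[0,1]$, the rule is

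$$t\in S^i\quad\Longleftrightarrow\quad t\in S^{i-1}\ \text{ or }\ U^i_t\le\frac{(\delta^i_t)^2}{p\,\vartheta_i}.$$

The output is $S^\ell$. The earlier stages serve only to speed up the computation. Let $r_{i,t}$ be the residual with respect to $S^i$ in active rounds, and zero in the other rounds. The following lemma and the next are proved in Appendix A.

**Lemma 1.** *Suppose that rounds are active independently with probability $p$. For every stage $i$ and every $f\in\mathcal H$,*

$$\|r_{i,t}\|^2\le p\vartheta_i\quad\text{for all }t,\qquad \mathbb E\sum_t\langle f,r_{i,t}\rangle^2\le p\vartheta_i\|f\|^2 .$$

*Moreover, $Z_i=|S^i\setminus S^{i-1}|+\sum_t\|r_{i,t}\|^2/(p\vartheta_i)$ satisfies*

$$\mathbb E\exp(Z_i)\le\det(I+\mathrm eK/\vartheta_i)=\exp(O(2^i)).$$

**Learning with postponed updates.** Learn receives features in $\mathbb R^N$. Within MLN, these are coordinates in an orthonormal basis that is extended as landmarks arrive. Let $h$ be a sufficiently large multiple of $\log T$.

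> **Algorithm 2: Learn$(\lambda)$.** Start with $A=\lambda I$ and $w=0$. Repeat the following *epoch*.
>
> 1. Let $A=CC^\top$ be the Cholesky factorization. Draw $\Pi\in\mathbb R^{h\times N}$ with i.i.d. $\mathcal N(0,1/h)$ entries. Set $\alpha=0$, $G=0$, $W=0$.
> 2. While $W<1$, receive $a_t$ and do the following.
>    - Set $z_t=\langle w,a_t\rangle$ and $\zeta_t=\Pi C^{-1}a_t$. Predict $b_t=z_t+\langle\alpha,\zeta_t\rangle$.
>    - Receive $y_t$. Update $\alpha\leftarrow\alpha-\frac1{24}(b_t-y_t)\zeta_t$, $\ G\leftarrow G+(z_t-y_t)a_t$, $\ W\leftarrow W+\|\zeta_t\|^2$.
> 3. Choose a round $s$ of the epoch with probability $\|\zeta_s\|^2/W$. Update $A\leftarrow A+\frac{W}{288\|\zeta_s\|^2}a_sa_s^\top$, and then $w\leftarrow w-\frac1{72}A^{-1}G$.

Fix a sequence of at most $T$ features and labels, and consider an epoch that starts in round $t_0$. Call $\Pi$ *good* if $\frac12\|v\|^2\le\|\Pi v\|^2\le2\|v\|^2$ for all the vectors

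$$v=C^{-1}a_t\qquad\text{and}\qquad v=C^{-1}\sum_{s=t_0}^{t}(\langle w,a_s\rangle-y_s)a_s,\qquad t\ge t_0 .$$

There are at most $2T$ such vectors, and they are determined before $\Pi$ is drawn. By the $\chi^2$ tail bound, each fails with probability at most $2\exp(-h/32)$.

The *ideal* learner draws every $\Pi$ conditioned on being good. We can couple MLN with its version that uses ideal learners so that the two agree with probability at least $1-T^{-2}$. Every loss $(\hat y_t-y_t)^2$ is at most $4$, so their expected regrets differ by $O(1)$. We analyze the ideal version from now on. For the analysis, Step 3 is also applied to the last, unfinished epoch if it has $W>0$.

**Lemma 2.** *Fix a sequence with $\|a_t\|^2\le\lambda$ and $|y_t|\le2$, and let $\Sigma=\sum_ta_ta_t^\top$. For any $u$, with $F_t=\langle u,a_t\rangle$, the ideal learner satisfies*

$$\mathbb E\sum_t\Big[(b_t-y_t)^2-(F_t-y_t)^2+\tfrac14(b_t-F_t)^2\Big]\le72\lambda\|u\|^2+972\log\det\Big(I+\frac\Sigma\lambda\Big)+3\sum_{t:\,|F_t|>1}F_t^2 .$$

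*Its final matrix has $\mathbb E A_{\rm end}=\lambda I+\Sigma/288$. The number of epochs is at most $1+864\log\det(A_{\rm end}/\lambda)$.*

The term $\frac14(b_t-F_t)^2$ is what allows level $0$ to be trained without any feedback from the other levels.

**Theorem 2.** *MLN satisfies $\mathbb E[\mathrm{Reg}_T]=O(\lambda)$.*

**Proof.** The data are fixed, so the best comparator $f$, with $\|f\|\le1$, is deterministic. Let $r_t^j$ be the residual of level $j$, which is zero when that level is inactive. Put $F^j_t=\langle f,a^j_t\rangle$ and $g_t=\langle f,r_t^0\rangle$. Thus $f(x_t)=F^0_t+g_t$.

*Sizes of the features.* Lemma 1 at the last stage, together with Jensen's inequality, gives

$$\|r^j_t\|^2\le p_j\theta_j,\qquad\mathbb E\sum_t\langle f,r^j_t\rangle^2\le p_j\theta_j,\qquad\mathbb E\sum_t\|r^j_t\|^2=O(p_j\theta_jm_j).\tag{3}$$

If level $j\ge1$ is active, then so is level $j-1$, and $a^j_t=\frac J{p_j}(r_t^{j-1}-r^j_t)$. Hence, in every round,

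$$\|a_t^j\|^2\le2\cdot4^{1/\gamma}J^2\sum_{i\in\{j-1,j\}}\frac{\|r_t^i\|^2}{p_i^2}.$$

The same inequality holds with $\langle f,\cdot\rangle^2$ in place of $\|\cdot\|^2$. By (2) and (3), for $j\ge1$,

$$\|a^j_t\|^2\le\lambda,\qquad\mathbb E\sum_t(F^j_t)^2\le\lambda,\qquad\mathbb E\sum_t\|a^j_t\|^2=O(\lambda^2).\tag{4}$$

*The levels $j\ge1$.* Condition on all $\omega_t$, all landmark choices and the randomness of learner $0$. The features and labels of learner $j$ are then fixed, and $|e_t|\le2$. Apply Lemma 2, bound $\log\det(I+\Sigma/\lambda)$ by $\operatorname{tr}\Sigma/\lambda$, and use (4). This gives

$$\mathbb E\sum_t(b^j_t-e_t)^2\le\mathbb E\sum_t(F^j_t-e_t)^2+O(\lambda)\le\mathbb E\sum_t(e_t^2-2e_tF^j_t)+O(\lambda).$$

Inactive rounds are included in these sums, since there $b^j_t=F^j_t=0$. By convexity, $(\hat y_t-y_t)^2\le\frac1J\sum_{j\ge1}(b_t^j-e_t)^2$. Therefore

$$\mathbb E\sum_t(\hat y_t-y_t)^2\le\mathbb E\sum_t\Big(e_t^2-\frac{2e_t}J\sum_{j=1}^JF^j_t\Big)+O(\lambda).\tag{5}$$

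*Telescoping.* Let $\bar r^j_t$ be the residual that level $j$ would have in round $t$ if it were active. It depends on earlier rounds and on the variables $U_t^i$ of that level, but not on $\omega_t$. The label $e_t$ does not depend on $\omega_t$ either, because level $0$ is always active. Averaging over $\omega_t$ alone,

$$\mathbb E_{\omega_t}\Big[\frac1J\sum_{j=1}^Ja^j_t+\frac{r_t^J}{p_J}\Big]=\sum_{j=1}^J(\bar r_t^{j-1}-\bar r^j_t)+\bar r^J_t=r^0_t .$$

Level $J$ is active in $Tp_J$ rounds in expectation. By the Cauchy–Schwarz inequality, (3) and (2),

$$\mathbb E\sum_t\frac{|e_t\langle f,r_t^J\rangle|}{p_J}\le\frac2{p_J}\sqrt{Tp_J}\,\sqrt{p_J\theta_J}\le2\lambda .$$

So (5) becomes

$$\mathbb E\sum_t(\hat y_t-y_t)^2\le\mathbb E\sum_t(e_t^2-2e_tg_t)+O(\lambda).\tag{6}$$

*Level $0$.* We drop the index $t$ and the superscript $0$. Since $c=\operatorname{clip}(b)$, we have $(c-y)^2+(b-c)^2\le(b-y)^2$. Also $\frac18(c-F)^2\le\frac14(b-F)^2+\frac14(b-c)^2$. It follows that

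$$\begin{aligned}e^2-2eg-(F+g-y)^2&=(c-y)^2-(F-y)^2+2g(c-F)-g^2\\&\le(c-y)^2-(F-y)^2+\tfrac18(c-F)^2+7g^2\\&\le(b-y)^2-(F-y)^2+\tfrac14(b-F)^2+7g^2 .\end{aligned}\tag{7}$$

By (3), $\mathbb E\sum_tg_t^2\le\theta_0\le\lambda$. For the other terms, we apply Lemma 2 conditionally on the landmarks. Here $\|a_t^0\|^2\le1\le\lambda$ and $|F_t^0|\le1$, so the last sum in that lemma vanishes.

Since $a^0_t=\phi_t-r^0_t$, we have $\Sigma\preceq2\sum_t\phi_t\phi_t^\top+2\sum_tr_t^0(r_t^0)^\top$. For psd matrices, $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. Thus, by (1)–(3),

$$\mathbb E\log\det(I+\Sigma/\lambda)\le\log\det(I+2K/\lambda)+\frac2\lambda\,\mathbb E\sum_t\|r_t^0\|^2=O(d+\lambda)=O(\lambda).$$

The expected sum of (7) over $t$ is therefore at most $O(\lambda)$. Together with (6), this proves the theorem. ∎

## 3 Implementation for fast prediction

We bound the cost of one level, with parameters $p$ and $m=2^\ell$, and then sum over the levels. Put $n=Tp$. Every level has $n\ge Tp_J=\max\{\lambda,d^2\}\ge1$. Each probabilistic estimate below holds with probability at least $1-T^{-3}$, and there are $\widetilde O(1)$ of them.

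A Chernoff bound shows that the level is active in $\widetilde O(n)$ rounds. Lemma 1 and Markov's inequality give $Z_i=O(2^i+\log T)$ for every stage $i$. Hence

$$|S^i|=\widetilde O(2^i),\qquad\sum_t\|r_{i,t}\|^2=\widetilde O(2^ip\vartheta_i).\tag{8}$$

**Bounding the cost of selection.** Running all stages in every active round would take time $nm^2$. However, the stages are nested, so a small distance at an early stage certifies a small distance at all later stages.

**Lemma 3.** *With high probability, Select$(p,m)$ uses $\widetilde O(nm)$ kernel evaluations and time*

$$\widetilde O\Big(n+\max_{1\le x\le m}x^2\min\{n,\ x^{1-1/\gamma}m^{1/\gamma}\}\Big).$$

**Proof.** Each stage keeps a Cholesky factor for a maximal linearly independent subset of its landmarks. Computing $\delta^i_t$, and extending the factor if needed, takes $\widetilde O(2^i)$ evaluations and $\widetilde O(4^i)$ time. This gives the bound on evaluations.

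Process the stages in increasing order. Stop after stage $i$ if $t\notin S^i$ and

$$U^{i'}_t>\frac{\|r_{i,t}\|^2}{p\vartheta_\ell}\qquad\text{for all }i'>i.$$

In this case $\delta_t^{i'}\le\delta_t^i=\|r_{i,t}\|$ and $\vartheta_{i'}\ge\vartheta_\ell$. No later stage would select $t$, so stopping does not change the output.

Condition on the active rounds and on $S^0,\dots,S^i$. The variables $U_t^{i'}$ with $i'>i$ are still independent and uniform. Round $t$ violates the displayed condition with probability at most $\ell\|r_{i,t}\|^2/(p\vartheta_\ell)$, independently across rounds. By a Chernoff bound and (8), the number of rounds that reach stage $i+1$ is

$$\widetilde O\big(\min\{n,\ 2^i\vartheta_i/\vartheta_\ell\}\big)=\widetilde O\big(\min\{n,\ x^{1-1/\gamma}m^{1/\gamma}\}\big),\qquad x=2^i .$$

Each such round costs $\widetilde O(x^2)$ at that stage. Stage $0$ costs $\widetilde O(n)$ in total. ∎

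**Bounding the cost of learning.** Forming the coordinates of a feature takes quadratic time, so we avoid forming them in most rounds.

**Lemma 4.** *With high probability, the learner of a level uses $\widetilde O(nm+m^2)$ kernel evaluations and $\widetilde O(nm+m^3)$ time.*

**Proof.** The features of level $j$ lie in the span of the landmarks of levels $j-1$ and $j$, or of level $0$ alone when $j=0$. By (8), there are $\widetilde O(m)$ such landmarks. We orthonormalize them in order of arrival and store their coordinates. This takes $\widetilde O(m)$ evaluations and $\widetilde O(m^2)$ time per landmark.

On coordinates that have not yet appeared, $w$ and $G$ vanish and $A$ equals $\lambda I$. We store only the other coordinates, and draw columns of $\Pi$ when they are first needed.

Let $\kappa_t$ be the vector of kernel values between $x_t$ and the current landmarks. For a linearly independent landmark set $S$, the projection of $\phi_t$ has coefficients $K_S^{-1}(k(x_s,x_t))_{s\in S}$. So, while the two landmark sets stay the same, $a_t=M\kappa_t$ for a fixed matrix $M$. Using the stored coordinates and Cholesky factors, we can apply $M$ or $M^\top$ to a vector in time $\widetilde O(m^2)$.

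We keep the $h+1$ row vectors $w^\top M$ and $\Pi C^{-1}M$. They give $z_t$ and $\zeta_t$ from $\kappa_t$ in time $\widetilde O(m)$. In place of updating $G$, we accumulate $\sum(z_t-y_t)\kappa_t$. We choose $s$ by weighted reservoir sampling and keep $\kappa_s$.

Just before $M$ changes or an epoch ends, we convert these pending vectors to coordinates by applying $M$. Afterwards, we recompute the $h+1$ row vectors. Step 3 of Learn needs a rank-one Cholesky update and two triangular solves. Each change of landmarks and each epoch therefore costs $\widetilde O(m^2)$.

It remains to count epochs. The matrix $A_{\rm end}/\lambda-I$ has rank $\widetilde O(m)$. By Lemma 2, its expected trace is at most $T$, so its trace is at most $T^4$ with probability at least $1-T^{-3}$. Then $\log\det(A_{\rm end}/\lambda)=\widetilde O(m)$, and Lemma 2 bounds the number of epochs by $\widetilde O(m)$. ∎

**Theorem 1 (upper bounds, restated).** *MLN has expected regret $O(Td^{-1/\gamma})$. It can be run in $\widetilde O(Td+d^6)$ time with $\widetilde O(Td+d^4)$ kernel evaluations.*

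**Proof.** Theorem 2 gives the regret. For the costs, we suppress the factor $L=\widetilde O(1)$ and write $m_j=d2^j$ and $n_j=Tp_j$. As functions of $j$, $\log m_j$ is linear and $\log n_j$ is convex. Hence any product of nonnegative powers of $n_j$ and $m_j$ is largest at one of the endpoints

$$(n_0,m_0)=(T,d),\qquad(n_J,m_J)=(\max\{\lambda,d^2\},\ d^2).$$

Since $\lambda d^2=Td^{2-1/\gamma}\le Td$, we get $n_jm_j\le Td+d^4$. Also $m_j^2\le d^4$ and $m_j^3\le d^6$. This covers all costs except the maximum in Lemma 3.

If $\gamma\ge1/3$, that maximum is at most $m_j^3\le d^6$.

If $\gamma<1/3$, put $\nu=2\gamma/(1-\gamma)\in(0,1)$. The inequality $\min\{X,Y\}\le X^{1-\nu}Y^\nu$ cancels the powers of $x$, and bounds the maximum by $n_j^{1-\nu}m_j^{\nu/\gamma}$. At $j=0$, this equals $T\lambda^{-\nu}\le T$. At $j=J$, since $n_J\ge d^2$, it is at most

$$n_J\,d^{2\nu(1/\gamma-1)}=n_Jd^4=\max\{Td^{4-1/\gamma},\ d^6\}\le Td+d^6 .$$

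Summing over the $J+1$ levels gives both bounds with probability $1-O(1/T)$. To make them hold surely, we stop the algorithm when either bound is about to be exceeded, and predict zero from then on. This adds $O(1)$ to the expected regret. ∎

**Discussion.** The time bound is amortized over the rounds, and the algorithm stores $\widetilde O(d^2)$ inputs and $\widetilde O(d^4)$ numbers. The regret bound holds in expectation for sequences fixed in advance. We do not claim it against an adversary who reacts to the predictions. The term $d^6$ comes from factoring the finest approximation online. Because of it, the time needed for optimal regret is not determined here when $\gamma>1/4$. Likewise, our bounds on the number of evaluations needed for optimal regret do not match when $\gamma>1/2$.

## 4 Lower bounds from block kernels

Part a) of the next theorem is the converse in Theorem 1. Part b) is the standard statistical limit (see the discussion in [JGR19]). We include its proof to confirm that $O(D)$ is optimal without logarithmic factors.

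**Theorem 3.** *The following hold over instances that satisfy the capacity condition with $c_0=1$.*

*a) Let $q\ge1$ be an integer. A forecaster that makes at most $Tq$ kernel evaluations in expectation on every instance has expected regret at least $\frac18T(12q)^{-1/\gamma}$ on some instance.*

*b) Every forecaster has expected regret at least $2^{-2-1/\gamma}D$ on some instance.*

**Proof.** Take $x_t=t$, and assign to each round a class $\pi_t\in\{1,\dots,m\}$. Define $k(s,t)=m^{1-1/\gamma}\mathbf 1[\pi_s=\pi_t]$. The matrix $K$ has rank at most $m$ and trace $Tm^{1-1/\gamma}$, so

$$d_{\rm eff}(\theta)\le\min\{m,\ Tm^{1-1/\gamma}/\theta\}\le m^{1-\gamma}\big(Tm^{1-1/\gamma}/\theta\big)^\gamma=(T/\theta)^\gamma .$$

Put $\beta=m^{-1/(2\gamma)}$. A function that is constant on classes and bounded by $\beta$ in absolute value has norm at most $1$.

*Part a).* Let $m=12q$, and draw the classes independently and uniformly. Give half of the classes the label $\beta$ and the others the label $-\beta$. The best comparator has zero loss.

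Fix $t$, and condition on $\pi_1,\dots,\pi_{t-1}$ and on the forecaster's randomness. The only answers that depend on $\pi_t$ are the values $k(s,t)$ with $s<t$. Each of them tests whether $\pi_t$ equals one particular class. Let $Q_t$ be the number of these tests made before predicting. Follow the execution in which all tests are negative.

- Suppose it predicts after at most $m/4$ tests. The prediction is at distance at least $\beta$ from one of the two labels, and at least $m/4$ classes with that label are untested. The conditional expected loss is then at least $\beta^2/4$.
- Otherwise, its first $m/4$ tests are all negative with probability at least $3/4$. The conditional expectation of $Q_t$ is then at least $3m/16$.

Combining the two cases and averaging,

$$\mathbb E(\hat y_t-y_t)^2\ge\frac{\beta^2}4\Big(1-\frac{16\,\mathbb EQ_t}{3m}\Big).$$

Since $\sum_t\mathbb EQ_t\le Tq$, the expected regret is at least $\frac14\cdot\frac59T\beta^2\ge T\beta^2/8$. Some fixed assignment of classes attains this bound.

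*Part b).* Let $m=\lceil D\rceil$, assign the classes cyclically, and let the labels be independent uniform signs. Every forecaster has expected loss at least $T$.

Let $Y_i$ be the sum of the labels in class $i$. Each class has at least $T/(2m)$ rounds, so Khintchine's inequality gives $\mathbb E|Y_i|\ge\frac12\sqrt{T/m}$. The comparator equal to $\frac\beta2\operatorname{sign}(Y_i)$ on class $i$ has loss at most $T-\beta\sum_i|Y_i|+T\beta^2/4$. We have $2^{-1/\gamma}D\le T\beta^2\le m$. Hence the expected regret is at least

$$\tfrac12\beta\sqrt{mT}-\tfrac14T\beta^2\ge\tfrac14T\beta^2\ge2^{-2-1/\gamma}D.\qquad∎$$

## A Omitted proofs for the two subroutines

**Proof of Lemma 1.** Write $\tau=p\vartheta_i$, $r_t=r_{i,t}$ and $q_t=(\delta^i_t)^2/\tau$. Condition on the set $\mathcal A$ of active rounds and on $S^{i-1}$. Both are independent of the variables $U^i_t$. Only rounds in $\mathcal R=\mathcal A\setminus S^{i-1}$ can have a nonzero residual. Given the earlier decisions, such a round is selected with probability $\min\{1,q_t\}$. If it is not selected, then $q_t<1$ and $\|r_t\|^2=\tau q_t$. This proves the first claim.

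For the second claim, let $P_t$ be the projections of stage $i$. Take $t\in\mathcal R$, put $v=(I-P_{t-1})\phi_t$, and suppose that $v\ne0$. Selecting $t$ increases $\|Pf\|^2$ by $\langle f,v\rangle^2/\|v\|^2$. With $\mathbb E_t$ denoting expectation over $U^i_t$,

$$\mathbb E_t\langle f,r_t\rangle^2=(1-q_t)_+\langle f,v\rangle^2\le\tau\min\{1,q_t\}\frac{\langle f,v\rangle^2}{\|v\|^2}=\tau\,\mathbb E_t\big[\|P_tf\|^2-\|P_{t-1}f\|^2\big].$$

In all other rounds, the left side is zero and the right side is nonnegative. Summing over $t$ proves the claim.

For the last claim, fix $B\subseteq\mathcal R$. On the event $S^i\setminus S^{i-1}=B$, every $q_t$ takes a value $q_t(B)$ determined by $B$. On that event, $Z_i=|B|+\sum_{t\in\mathcal R\setminus B}q_t(B)$. The event has probability at most

$$\prod_{t\in B}q_t(B)\cdot\exp\Big(-\sum_{t\in\mathcal R\setminus B}q_t(B)\Big).$$

The determinant $\det K_B$ is the product, over $t\in B$, of the squared distances from $\phi_t$ to the span of the earlier elements of $B$. Adding the landmarks of $S^{i-1}$ can only decrease these distances. Hence $\prod_{t\in B}q_t(B)\le\det(K_B/\tau)$, and

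$$\mathbb E\big[\exp(Z_i)\mid\mathcal A,S^{i-1}\big]\le\sum_{B\subseteq\mathcal A}\Big(\frac{\mathrm e}{p\vartheta_i}\Big)^{|B|}\det K_B .$$

Finally, $\Pr(B\subseteq\mathcal A)=p^{|B|}$, which cancels the powers of $p$. Expanding the determinant in principal minors gives

$$\mathbb E\exp(Z_i)\le\sum_{B\subseteq\{1,\dots,T\}}\det(\mathrm eK_B/\vartheta_i)=\det(I+\mathrm eK/\vartheta_i).$$

By (1), the logarithm of the right side is $O(2^i)$. ∎

**Proof of Lemma 2.** Consider one epoch. Let $(w,A)$ and $(w',A')$ be the states before and after it, and let $G$ and $W$ have their final values. Until the last step of the proof, sums run over this epoch.

Since $A\succeq\lambda I$ and $\Pi$ is good, we have $\|\zeta_t\|^2\le2$ and $W\le3$. Moreover, $\zeta_t=0$ only if $a_t=0$. If $W=0$, the epoch contributes nothing, so assume $W>0$. Define

$$\varepsilon_t=z_t-y_t,\qquad\Delta_t=z_t-F_t,\qquad\xi_t=F_t-y_t,\qquad v_t=b_t-z_t .$$

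Then $\varepsilon_t=\Delta_t+\xi_t$, and the summand in the lemma is

$$X_t=(\varepsilon_t+v_t)^2-\xi_t^2+\tfrac14(\Delta_t+v_t)^2\le\big(2\varepsilon_t\Delta_t-\tfrac12\Delta_t^2\big)+\big(2\varepsilon_tv_t+\tfrac32v_t^2\big).\tag{9}$$

*The gain from the random features.* Take any $\alpha^*$, and put $v_t^*=\langle\alpha^*,\zeta_t\rangle$. Telescoping $\|\alpha-\alpha^*\|^2$ over the epoch gives

$$2\sum(\varepsilon_t+v_t)(v_t-v^*_t)\le24\|\alpha^*\|^2+\tfrac1{24}\sum(\xi_t+\Delta_t+v_t)^2\|\zeta_t\|^2 .$$

The last term is at most $\frac18\sum\xi_t^2\|\zeta_t\|^2+\frac14\sum\Delta_t^2+\frac14\sum v_t^2$. We also have $2v_tv^*_t\le\frac14v_t^2+4(v_t^*)^2$ and $\sum(v^*_t)^2\le3\|\alpha^*\|^2$. Let $H=\sum\varepsilon_t\zeta_t=\Pi C^{-1}G$. Rearranging,

$$\sum\big(2\varepsilon_tv_t+\tfrac32v_t^2\big)\le2\langle\alpha^*,H\rangle+36\|\alpha^*\|^2+\tfrac14\sum\Delta_t^2+\tfrac18\sum\xi_t^2\|\zeta_t\|^2 .$$

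Choose $\alpha^*=-H/36$. Since $\Pi$ is good, $\|H\|^2\ge\frac12\|G\|_{A^{-1}}^2$, and so

$$\sum\big(2\varepsilon_tv_t+\tfrac32v_t^2\big)\le-\tfrac1{72}\|G\|^2_{A^{-1}}+\tfrac14\sum\Delta_t^2+\tfrac18\sum\xi_t^2\|\zeta_t\|^2 .\tag{10}$$

*The cost of postponing.* Expanding $w'=w-\frac1{72}(A')^{-1}G$ gives

$$2\sum\varepsilon_t\Delta_t=2\langle G,w-u\rangle=72\big(\|w-u\|^2_{A'}-\|w'-u\|_{A'}^2\big)+\tfrac1{72}\|G\|^2_{(A')^{-1}} .\tag{11}$$

Since $A'\succeq A$, the negative term in (10) absorbs the last term in (11).

Let $\mathbb E_s$ denote expectation over the choice of $s$ in Step 3. Then

$$\mathbb E_sA'=A+\tfrac1{288}\sum a_ta_t^\top,\qquad\text{so}\qquad72\,\mathbb E_s\|w-u\|^2_{A'}=72\|w-u\|_A^2+\tfrac14\sum\Delta_t^2 .\tag{12}$$

When we combine (9)–(12), the terms in $\Delta_t^2$ cancel, leaving

$$\sum X_t\le72\big(\|w-u\|_A^2-\mathbb E_s\|w'-u\|^2_{A'}\big)+\tfrac18\sum\xi_t^2\|\zeta_t\|^2 .\tag{13}$$

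*Summing over epochs.* Goodness gives $\|\zeta_s\|^2\le2\|a_s\|^2_{A^{-1}}$. Hence, using $W\le3$,

$$\log\frac{\det A'}{\det A}=\log\Big(1+\frac{W\|a_s\|^2_{A^{-1}}}{288\|\zeta_s\|^2}\Big)\ge\log\Big(1+\frac W{576}\Big)\ge\frac W{864}.$$

Over the whole sequence, therefore, $\sum_t\|\zeta_t\|^2\le864\log\det(A_{\rm end}/\lambda)$. Every epoch except possibly the last has $W\ge1$, which gives the bound on the number of epochs.

The epochs partition the rounds, so (12) gives $\mathbb EA_{\rm end}=\lambda I+\Sigma/288$. By concavity and monotonicity of $\log\det$,

$$\mathbb E\sum_t\|\zeta_t\|^2\le864\log\det(I+\Sigma/\lambda).$$

Finally, $|y_t|\le2$ and $\|\zeta_t\|^2\le2$ imply

$$\xi_t^2\|\zeta_t\|^2\le9\|\zeta_t\|^2+18F_t^2\,\mathbf 1[|F_t|>1].$$

Sum (13) over the epochs and take expectations. The potential terms telescope to at most $72\lambda\|u\|^2$, and the last two displays bound the rest. ∎
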